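# A Lower Bound on the Number of Time Samples for Reconfiguration of Dense Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the performance of guidance algorithms that use $n$ time samples and keep each pair of spacecraft separated by a plane from one sample to the next. A large number $N$ of spacecraft in deep space must permute, from rest to rest, the slots of a cubic lattice spaced at twice the collision avoidance distance. For all but a fraction $2^{-N}$ of the permutations, every choice of separating planes uses at least a constant times $N^{1/(24n)}$ times the optimal fuel. A bounded loss therefore requires $\Omega(\log N)$ samples. For $n\ge 200$, a construction with loss $O(N^{8/n})$ shows that the exponent has the correct order. A similar lower bound holds without convexification, for collision-free trajectories of fixed polynomial degree on a common time grid. The proof is an entropy argument, which shows that one simultaneous straight-line move at constant density can accomplish only exponentially many rearrangements.

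## I. Introduction

In formation reconfiguration, a group of spacecraft must reach assigned relative positions in a given time while every pair stays a prescribed distance apart. Açıkmeşe, Scharf, Murray, and Hadaegh [1] reduce this task to one second order cone program. They discretize time, select a separating plane for each pair and each time step by a heuristic, and constrain the motion so that separation also holds between samples. They observe that this last feature permits a coarser time grid, and they propose better plane selection as future work. We ask how much the best possible selection can achieve with a given number of samples.

Many algorithms use a time grid shared by all vehicles. Examples include mixed-integer programming [2], sequential convex programming [3], and polynomial trajectories in safe corridors [4]. Constraint satisfaction between samples is developed further in [5, 6]. In [7], one straight-line move is shown to suffice for sufficiently separated vehicles when the planner may assign the targets. For prescribed targets in the plane, [8] gives approximation guarantees for maneuver duration. In [9], optimal schedules for $N$ square robots in the $L_1$ metric are shown to need at most $2^{O(N\log N)}$ linear pieces.

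The closest lower bounds that we know concern arrays of trapped atoms. Constantinides et al. [10] prove that $\Omega(\log N)$ parallel steps are needed to permute $N$ atoms. Their hardware allows only certain order-preserving moves, which can be counted directly. Spacecraft have no such restriction. In a dense formation, a single waypoint has on the order of $N$ distinguishable positions, enough to encode any destination. Counting decision variables therefore does not exclude a constant number of samples.

In this paper, we show that collision avoidance itself supplies the missing restriction. If two polynomial curves meet but are far apart at other times, they stay together only briefly. Consequently, a rich family of curves in a small region contains many colliding pairs, and each trajectory revealed from a collision-free plan rules out many possibilities for the others. The first observation is in the spirit of Córdoba's estimate for intersecting tubes [11]. The second is an entropy form of the Kleitman–Winston argument [12], using the conditioning technique of [13, 14].

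The main contribution is a bound on the number of assignments reachable with $n$ polynomial pieces, valid for arbitrary initial and final formations. To our knowledge, it gives the first lower bound growing with $N$ on the number of samples needed for near-optimal, continuously safe reconfiguration in free space. We complement it with a construction which shows that, on lattices, the loss of the best separating planes is $N^{\Theta(1/n)}$ up to constant factors for $n\ge200$. The results are asymptotic and do not restrict the small formations simulated in [1].

Section II states the problems and results. Section III proves the lower bounds, and Section IV gives the construction. Section V presents two examples showing that the hypotheses are needed, and Section VI concludes. Throughout, $\|x\|$ is the Euclidean norm, $|x|$ is the maximum norm, and $x_{ij}=x_j-x_i$. The *cell* $\lfloor x\rfloor$ of $x\in\mathbb R^3$ is obtained by rounding each coordinate down. Logarithms are natural, $H$ is Shannon entropy, and $c,C$ are positive absolute constants.

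## II. Formation Reconfiguration on a Common Time Grid

### A. Formulation of the Optimal Control Problems

Let $N=M^3$, and let $a_1,\dots,a_N$ be the points of an $M\times M\times M$ cubic lattice of spacing $2R$, centered at the origin. For a permutation $\pi$, the dynamics and boundary conditions are

$$\ddot r_j=u_j,\qquad r_j(0)=a_j,\quad \dot r_j(0)=0,\qquad r_{ij}(T)=a_{\pi(j)}-a_{\pi(i)},\quad \dot r_{ij}(T)=0. \tag{1}$$

The cost $J$ may be any functional lying between the mean and the peak acceleration:

$$\frac1{NT}\sum_{j=1}^N\int_0^T\|u_j(t)\|\,dt\;\le\;J(u)\;\le\;\max_j\,\sup_t\|u_j(t)\|. \tag{2}$$

The fuel costs in [1] are constant multiples of such a $J$, and the other costs there are constant multiples of $J^2$ or $J^4$. The natural unit of cost is

$$U_0=RN^{1/3}/T^2 .$$

**Problem 1** *Minimize $J$ subject to (1) and $\|r_{ij}(t)\|\ge R$ for all $i<j$ and $t\in[0,T]$. Denote the infimum by $J_*(\pi)$.*

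The next problem has the deep space collision avoidance constraints of [1, Eq. (26)]. We optimize over the planes as well, so a lower bound applies to every selection rule.

**Problem 2** *Let $\Delta t=T/n$ and $r_j[k]=r_j(k\Delta t)$, and let $u_j$ equal $u_j[k]$ on $[k\Delta t,(k+1)\Delta t)$. Minimize $J$ over the controls and the unit vectors $c_{ij}[k]$, subject to (1) and*

$$\begin{gathered}c_{ij}[k]^T\big(r_{ij}[k]-\tfrac12\Delta t^2u_{ij}[k]\big)\ge R,\\ c_{ij}[k]^Tr_{ij}[k]\ge R,\qquad c_{ij}[k]^Tr_{ij}[k+1]\ge R\end{gathered} \tag{3}$$

*for $i<j$ and $k=0,\dots,n-1$. Denote the infimum by $J_n(\pi)$.*

The last problem keeps a common grid but uses no convexification.

**Problem 3** *Solve Problem 1 over trajectories that are polynomials of degree at most $p$ on each interval of a grid $0=t_0<\dots<t_n=T$. The grid is free but is shared by all spacecraft. Denote the infimum by $J_{n,p}(\pi)$.*

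An infeasible problem has infinite cost. The additional state and control constraints allowed in [1] can only increase these values.

### B. Main Results

**Theorem 1** *Let $N=M^3$ with $M\ge50$.*

*(a) For all but at most $2^{-N}N!$ permutations $\pi$, and simultaneously for all $n,p\ge1$,*

$$J_*(\pi)\ge cU_0,\qquad J_n(\pi)\ge cN^{1/(24n)}U_0,\qquad J_{n,p}(\pi)\ge c\,p^{-4/3}N^{1/(36np)}U_0 .$$

*(b) For every $\pi$, we have $J_*(\pi)\le CU_0$, and $J_n(\pi)\le CN^{8/n}U_0$ whenever $n\ge200$.* ◇

For the permutations in (a), it follows that

$$\frac cC\,N^{1/(24n)}\;\le\;\frac{J_n(\pi)}{J_*(\pi)}\;\le\;\frac Cc\,N^{8/n},$$

where the left inequality holds for every $n$ and the right one for $n\ge200$.

**Remark 1** With limited thrust, the loss becomes infeasibility. Impose $\|u_j\|\le\beta U_0$, where $\beta$ exceeds a sufficiently large absolute constant, and apply Theorem 1 with $J$ equal to the peak acceleration. Problem 1 is then feasible for every $\pi$. For the permutations in (a), the least $n$ for which some choice of planes makes Problem 2 feasible is $\Theta(1+\log N/\log\beta)$. ◇

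The lower bounds follow from a geometric statement that involves neither dynamics nor a lattice. Fix any points $a_1,\dots,a_N$ and $b_1,\dots,b_N$ in $\mathbb R^3$. An *$(n,p)$-plan* for $\pi$ consists of continuous curves $y_j$ from $a_j$ to $b_{\pi(j)}$. The curves are polynomials of degree at most $p$ on each of $n$ common time intervals, and $\|y_{ij}(t)\|\ge R$ for all $i<j$ and all $t$. The plan has *spread at most $\lambda$* if

$$\frac1N\sum_{j=1}^N\|y_j(t)\|\le\lambda RN^{1/3}\qquad\text{for all }t. \tag{4}$$

**Theorem 2** *Let $\lambda\ge1$. The number of permutations having an $(n,p)$-plan of spread at most $\lambda$ is at most*

$$(340\lambda)^{24nN}\quad\text{if }p=1,\qquad\qquad (650\,p^{4/3}\lambda)^{36npN}\quad\text{for every }p\ge1 .$$

◇

## III. Counting the Reachable Assignments

### A. Discretization of the Trajectories

Consider the space of polynomial curves $f:[0,1]\to\mathbb R^3$ of degree at most $p$, with norm $\max_t|f(t)|$. Its dimension is $3p+3$. Call a set *separated* if its distinct points are at distance at least 1. Choose a maximal separated subset $W$ of the subspace of curves vanishing at both endpoints, and put

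$$\mathcal Z=\{\,t\mapsto(1-t)A+tB+\zeta(t)\;:\;A,B\in\mathbb Z^3,\ \zeta\in W\,\}.$$

This set is separated, since two of its members differ either at an integer endpoint or only in $\zeta$. Every curve $f$ is within $3/2$ of a member of $\mathcal Z$ whose endpoints are the nearest integer vectors to $f(0)$ and $f(1)$. Ties in rounding are broken by a fixed rule.

For $z,z'\in\mathcal Z$, write $\partial z=(z(0),z(1))\in\mathbb Z^6$ and

$$\tau(z,z')=\operatorname{meas}\{t\in[0,1]:\lfloor z(t)\rfloor=\lfloor z'(t)\rfloor\}.$$

We say that $z$ and $z'$ *meet* if $\tau(z,z')>0$. In particular, every curve meets itself.

Two standard facts are used. The first is the Remez inequality [15, Sec. 5.1]: a real polynomial of degree at most $p$ that is bounded in absolute value by 1 on a subset of $[0,1]$ of measure $\tau>0$ is bounded by $(4/\tau)^p$ on $[0,1]$. Hence curves that meet satisfy

$$\max_t|z(t)-z'(t)|\le\big(4/\tau(z,z')\big)^p. \tag{5}$$

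The second is Gibbs' inequality [16]: for a discrete random variable $X$ and positive summable weights $\psi$,

$$H(X)\le \mathbb E\log\frac1{\psi(X)}+\log\sum_x\psi(x). \tag{6}$$

Since $\sum_{x\in\mathbb Z}e^{-|x|/\sigma}\le1+2\sigma$, a random vector $X\in\mathbb Z^D$ satisfies

$$H(X)\le D\log\big(e(1+2\sigma)\big)\qquad\text{whenever}\quad \frac1D\sum_{i=1}^D\mathbb E|X_i|\le\sigma. \tag{7}$$

### B. Entropy of a Collision-Free Family

The first lemma shows that a random curve has small entropy if it is confined and rarely meets an independent copy of itself.

**Lemma 1** *Let $Z$ be a random element of $\mathcal Z$ with finite support. Let $q$ be the probability that two independent copies of $Z$ meet, and put*

$$\eta=\int_0^1H(\lfloor Z(t)\rfloor)\,dt,\qquad \alpha=(3p+4)p .$$

*Then*

$$H(Z)\le\eta+\alpha\big(\eta+\log(12q)\big),\qquad H(\partial Z)\le\eta+7p\big(\eta+\log(12q)\big). \tag{8}$$

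◇

**Proof:** Let $\mu$ be the law of $Z$, and $\mu_t$ the law of $\lfloor Z(t)\rfloor$. Choose $t$ uniformly in $[0,1]$, independently of $Z$, and set $Y=\lfloor Z(t)\rfloor$. Given $(t,Y)$, let $Z'$ be a conditionally independent copy of $Z$. The density of $(t,Z,Z')$ is

$$\frac{\mu(z)\mu(z')\,\mathbf 1\{\lfloor z(t)\rfloor=\lfloor z'(t)\rfloor\}}{\mu_t(\lfloor z(t)\rfloor)} .$$

Thus $\tau=\tau(Z,Z')$ is positive almost surely. Integrating first over $t$ gives

$$\mathbb E\,\frac{\mu_t(Y)}{\tau}=\sum_{z,z'\text{ meet}}\mu(z)\mu(z')=q .$$

Since $\mathbb E\log\mu_t(Y)=-\eta$, Jensen's inequality yields

$$\mathbb E\log(1/\tau)\le\eta+\log q. \tag{9}$$

Let $(G,G')$ be either $(Z,Z')$ or $(\partial Z,\partial Z')$. These variables take values in a separated subset of a normed space of dimension $D=3p+3$ or $D=6$, respectively. By (5), their distance is at most $S=(4/\tau)^p\ge4$.

By comparison of volumes, a ball of radius $s$ contains at most $(2s+1)^D$ points of a separated set. If the points are listed by their distances $s_1\le s_2\le\cdots$ from $G'$, then $i\le(2s_i+1)^D$. Therefore

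$$\sum_i(2s_i+1)^{-(D+1)}\le\sum_i i^{-1-1/D}\le D+1 .$$

Apply (6) with these weights, conditionally on $(t,Y,Z')$. By conditional independence,

$$\begin{aligned}H(G\mid t,Y)=H(G\mid t,Y,Z')&\le(D+1)\,\mathbb E\log(2S+1)+\log(D+1)\\&\le(D+1)\,\mathbb E\log(3S)\\&\le(D+1)\,p\,\mathbb E\log(12/\tau).\end{aligned}$$

The second inequality uses $2S+1\le 9S/4$ and $(D+1)^{1/(D+1)}\le4/3$ for $D\ge6$. Finally,

$$H(G)=H(G\mid t)\le H(Y\mid t)+H(G\mid t,Y),$$

and $H(Y\mid t)=\eta$. Substituting (9) proves both bounds. ■

The next lemma applies this estimate repeatedly as the members of a collision-free family are revealed.

**Lemma 2** *Let $\Gamma$ be a random $N$-element subset of $\mathcal Z$ with finitely many possible values. Suppose that distinct members of $\Gamma$ never occupy the same cell at the same time. Let $Z_1,\dots,Z_N$ list its members in uniformly random order, and suppose that, for some $m\ge1$,*

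$$H(\lfloor Z_1(t)\rfloor)\le\log(mN)\qquad\text{for all }t\in[0,1]. \tag{10}$$

*Then the set $\partial\Gamma=\{\partial z:z\in\Gamma\}$ satisfies*

$$H(\partial\Gamma)\le(\alpha+1)N\log(12e\alpha m). \tag{11}$$

*If $N\ge\alpha$, it also satisfies*

$$H(\partial\Gamma)\le12pN\log(12e\alpha^2m). \tag{12}$$

◇

**Remark 2** Only (11) is needed for Problem 2. Inequality (12) improves the leading factor from quadratic to linear in the degree. ◇

**Proof:** Put $F_k=(Z_1,\dots,Z_k)$ and $h_k=H(Z_{k+1}\mid F_k)$. Let $q_k$ be the probability, averaged over $F_k$, that two independent draws from the conditional law of $Z_{k+1}$ meet.

Apply Lemma 1 to each conditional law and average. The sequence is exchangeable, conditioning does not increase the entropy in (10), and the logarithm is concave. Hence

$$h_k\le\log(mN)+\alpha\log(12mNq_k), \tag{13}$$

$$H(\partial Z_{k+1}\mid F_k)\le\log(mN)+7p\log(12mNq_k). \tag{14}$$

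Now fix a value of $F_k$, with $k\le N-2$. The curves $Z_{k+1}$ and $Z_{k+2}$ have the same conditional law, and they never meet. If independent draws from this law meet with probability $q$, then the joint law is supported on an event of product probability $1-q$. The mutual information is therefore at least $-\log(1-q)\ge q$. Averaging over $F_k$ gives

$$h_k-h_{k+1}=I(Z_{k+1};Z_{k+2}\mid F_k)\ge q_k. \tag{15}$$

• *Proof of (11).* Let $x_k=(h_k-\log(mN))/\alpha$. By (13) and (15),

$$x_k-x_{k+1}\ge \frac{e^{x_k}}{12\alpha mN}.$$

It follows that

$$e^{-x_{k+1}}\ge e^{-x_k}(1+x_k-x_{k+1})\ge e^{-x_k}+\frac1{12\alpha mN}.$$

Also $e^{-x_0}\ge1/(12mN)$, by (13) and $q_0\le1$. Induction gives

$$h_k\le\log(mN)+\alpha\log\frac{12\alpha mN}{k+1},\qquad 0\le k\le N-1. \tag{16}$$

Summing, and using $k!\ge(k/e)^k$, we obtain

$$H(F_k)\le k\log(mN)+\alpha k\log\frac{12e\alpha mN}{k},\qquad 1\le k\le N. \tag{17}$$

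The ordering is uniform, so $H(\Gamma)=H(F_N)-\log N!$. Consequently,

$$H(\partial\Gamma)\le H(\Gamma)\le N\log(em)+\alpha N\log(12e\alpha m),$$

which implies (11).

• *Proof of (12).* We reveal about $N/\alpha$ complete curves, and only the endpoints of the rest. Put $K=\lfloor N/\alpha\rfloor$ and $\Lambda=\log(12e\alpha^2m)$. Since $N\ge\alpha\ge7$, we have

$$K\ge \frac N{2\alpha},\qquad 2K\le \frac N2,\qquad \Lambda\ge7 .$$

By (16), $h_K\le\log(mN)+\alpha\Lambda$. On the other hand,

$$h_{2K}\ge H(Z_{2K+1}\mid F_{2K},\Gamma)=\log(N-2K)\ge\log(N/2).$$

Thus (15) gives $\sum_{k=K}^{2K-1}q_k\le(\alpha+1)\Lambda$. Some $k$ in this range therefore satisfies

$$q_k\le\frac{2\alpha(\alpha+1)\Lambda}{N}\le\frac{e\alpha^2\Lambda}{N}.$$

For this $k$, inequality (14) and $\log\Lambda\le2\Lambda/7$ give

$$H(\partial Z_{k+1}\mid F_k)\le\log(mN)+7p(\Lambda+\log\Lambda)\le\log(mN)+9p\Lambda .$$

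The last term of (17) increases with $k$ on $(0,N]$, and $k\le2N/\alpha$. Hence $H(F_k)\le k\log(mN)+2N\Lambda$. By subadditivity and exchangeability,

$$\begin{aligned}H(\partial Z_1,\dots,\partial Z_N)&\le H(F_k)+(N-k)H(\partial Z_{k+1}\mid F_k)\\&\le N\log(mN)+(9p+2)N\Lambda .\end{aligned}$$

The endpoint pairs are distinct and uniformly ordered, so the left side equals $H(\partial\Gamma)+\log N!$. We conclude that

$$H(\partial\Gamma)\le N\log(em)+(9p+2)N\Lambda\le12pN\Lambda. \qquad ■$$

### C. Proofs of the Lower Bounds

**Proof of Theorem 2:** Choose the unit of length so that $R=7$. Let $P$ be the set of permutations being counted, and assume it is nonempty. Fix one plan for each member of $P$, and choose $\Pi$ uniformly from $P$.

For $s=1,\dots,n$, rescale the $s$th time interval of the chosen plan to $[0,1]$. Replace its $N$ pieces by members of $\mathcal Z$ as in Section III.A, and call the resulting set $\Gamma_s$. Before rounding, any two pieces are at least $7/\sqrt3>4$ apart in the maximum norm at every time. After rounding they are more than 1 apart, so they never share a cell.

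By (4), a uniformly chosen member $Z_1$ of $\Gamma_s$ satisfies

$$\mathbb E\,|\lfloor Z_1(t)\rfloor|\le\sigma:=7\lambda N^{1/3}+\tfrac52 .$$

Since $e(1+2\sigma)\le55\lambda N^{1/3}$, inequality (7) gives (10) with $m=(55\lambda)^3$.

At each grid time, the rounded positions are distinct, and they agree for the two adjacent intervals. Starting from the rounded $a_j$, we can therefore follow a unique chain of endpoint pairs through $\partial\Gamma_1,\dots,\partial\Gamma_n$. The chain ends at the rounded $b_{\Pi(j)}$, which identifies $\Pi(j)$. Hence

$$\log\#P=H(\Pi)\le\sum_{s=1}^nH(\partial\Gamma_s).$$

If $p=1$, then $\alpha=7$, and (11) bounds each term by

$$8N\log(84em)\le24N\log(340\lambda).$$

For general $p$ we have $\alpha\le7p^2$. If $N\ge\alpha$, then (12) bounds each term by

$$12pN\log(588e\,p^4m)\le36pN\log(650\,p^{4/3}\lambda).$$

If $N<\alpha$, the claim follows from $\#P\le N!\le(7p^2)^N$. ■

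**Proof of Theorem 1(a):** Consider a trajectory satisfying (1) with cost $J$, and let $y_j$ be $r_j$ minus the centroid of the formation. Then $y_j(0)=a_j$ and $y_j(T)=a_{\pi(j)}$. Since $\|r_j(t)-a_j\|\le T\int_0^T\|u_j\|$, inequality (2) gives

$$\frac1N\sum_j\|y_j(t)-a_j\|\le2T^2J. \tag{18}$$

As $\|a_j\|\le2RM$, the curves $y_j$ satisfy (4) with $\lambda=2+2J/U_0$.

A feasible trajectory of Problem 3 thus gives an $(n,p)$-plan of spread at most $\lambda$. For a feasible trajectory of Problem 2, interpolate the sampled $y_j$ linearly. The last two inequalities in (3) place each relative chord in a half-space at distance $R$ from the origin. By convexity of the norm, the result is an $(n,1)$-plan of spread at most $\lambda$.

We now exclude three classes of permutations.

1. Exclude $\pi$ if (1) can be satisfied with mean acceleration at most $U_0/100$. By the derivation of (18), the $3N$ integer coordinates of the vectors $(a_{\pi(j)}-a_j)/(2R)$ then have mean absolute value at most $M/100$. These coordinates determine $\pi$. Apply (7) to a uniform member of this class. Since $M\ge50$, its size is at most $(eM/25)^{3N}\le4^{-N}N!$.

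2. For each $n$ with $\lambda_n:=N^{1/(24n)}/680\ge1$, exclude the permutations having an $(n,1)$-plan of spread at most $\lambda_n$. By Theorem 2, there are at most $2^{-24nN}N^N\le2^{-22nN}N!$ of them.

3. For each $n,p$ with $\lambda_{n,p}:=N^{1/(36np)}/(1300p^{4/3})\ge1$, exclude those having an $(n,p)$-plan of spread at most $\lambda_{n,p}$. There are at most $2^{-34npN}N!$ of them.

These bounds sum to less than $2^{-N}N!$. For a remaining permutation, every feasible trajectory has $J>U_0/100$, and hence $2\le\lambda\le202J/U_0$. Moreover, $\lambda>\lambda_n$ in Problem 2 and $\lambda>\lambda_{n,p}$ in Problem 3. This proves the three inequalities. ■

**Remark 3** The argument also applies to the circular orbit model of [1], with orbital rate $\omega$ and fixed $\omega T$. The constraints [1, Eq. (27)] imply the last two inequalities in (3). Variation of constants gives $\|r_j(t)\|\le B\big(\|a_j\|+T\int_0^T\|u_j\|\big)$, where $B\ge1$ depends only on $\omega T$. The chord plan therefore has spread at most $2B(2+J/U_0)$. For the same permutations, every choice of planes then has $J\ge\big(\lambda_n/(2B)-2\big)U_0$. ◇

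## IV. A Reconfiguration Procedure

In this section, we prove Theorem 1(b) by composing straight-line moves. The first inequality in (3) tests a point behind an accelerating spacecraft, so each move must tolerate some backward extrapolation. Call a move from positions $(x_j)$ to positions $(x'_j)$ *safe* if

$$\|(1-\theta)x_{ij}+\theta x'_{ij}\|\ge R\qquad\text{for all }i<j\text{ and }\theta\in[-\tfrac12,1]. \tag{19}$$

**Lemma 3** *For any integer $s\ge1$, a safe move can be flown from rest to rest in $2s$ steps satisfying (3), with $\|u_j\|=\|x_j'-x_j\|/(s\Delta t)^2$.* ◇

**Proof:** Apply $u_j=(x_j'-x_j)/(s\Delta t)^2$ for $s$ steps, and its negative for $s$ steps. At sample $k$, all spacecraft have covered the same fraction $\theta_k\in[0,1]$ of the move.

The point tested by the first inequality in (3) has parameter $\theta_k-1/(2s^2)$ during acceleration and $\theta_k+1/(2s^2)$ during deceleration. Since $\theta_{2s-1}=1-1/(2s^2)$, all tested points lie on the segment in (19).

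Let $v$ be the point of that segment nearest the origin, and use $c_{ij}=v/\|v\|$ throughout the move. Every point $x$ of the segment satisfies $c_{ij}^Tx\ge\|v\|\ge R$. ■

We use a classical consequence of Hall's theorem; see [17]. Every permutation of a finite product $X\times Y$ is a composition of three permutations that change only the $X$, the $Y$, and the $X$ coordinate, respectively. Applying this twice splits a permutation of the cubic lattice into five *phases*, each acting within the lines parallel to one axis. Each line is then sorted by a multiway version of the divide-and-conquer scheme used for atom arrays in [18].

**Procedure 1** Given an integer $\nu\ge2$, put $L=\lceil\log_\nu M\rceil$, $w=\lceil\sqrt{2\nu}\,\rceil$, and $\kappa=\sqrt w$.

1. Make three moves, given in order by the maps
$$(x,y,z)\mapsto(-\kappa y,\kappa x,z),\qquad (x,y,z)\mapsto(x,-\kappa z,\kappa y),\qquad (x,y,z)\mapsto(-\kappa y,\kappa x,z).$$
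Their composition is $(x,y,z)\mapsto w(z,-y,x)$. The spacecraft now occupy the lattice $\{wa_j\}$, whose spacing is $2wR$.

2. Take each spacecraft $j$ to $wa_{\pi(j)}$ in five phases. In a phase, number the sites of each line $0,\dots,M-1$. Give each line $w^2$ parallel *lanes*, with transverse offsets in $R\{0,\dots,w-1\}^2$. Label $2\nu$ of them by $\{0,\dots,\nu-1\}\times\{0,1\}$.

   For depth $d=0,\dots,L-1$, put $\ell=\nu^{L-d}$. Site $x$ belongs to *block* $\lfloor x/\ell\rfloor$ and *sub-block* $\lfloor\nu x/\ell\rfloor$. Make the following two moves on all lines at once.

   a) Move each spacecraft transversely to the lane labeled by its destination sub-block modulo $\nu$ and its block modulo 2.

   b) Move the spacecraft destined for each sub-block along their lane to the sites of that sub-block, preserving their order.

   End the phase with one move that returns all offsets to zero.

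3. Contract the lattice by the factor $1/w$ in one move. □

At the start of depth $d$, each site of a line is the axial position of exactly one spacecraft of that line, and each spacecraft is in the block containing its destination. This holds at $d=0$ and is preserved by step 2b. The procedure therefore realizes $\pi$.

There are ten moves of each depth and nine other moves. We assign depth 0 to those nine.

**Lemma 4** *Every move of Procedure 1 is safe. A move of depth $d$ displaces each spacecraft by at most $4wRM\,2^{-d}$.* ◇

**Proof:** Let $\theta\in[-\frac12,1]$.

• *Steps 1 and 3.* An interpolated map in step 1 fixes one axis. On the perpendicular plane, it is a similarity with ratio $\sqrt{(1-\theta)^2+\kappa^2\theta^2}\ge1/\sqrt2$. Distances are at least $2R$ before each of these moves, so (19) holds. In step 3, the interpolated scale factor is at least $1/w$.

• *Transverse moves.* Spacecraft of one line are at least $2wR$ apart axially. Each coordinate of an interpolated offset lies in $[-\frac12(w-1)R,\frac32(w-1)R]$. Spacecraft of different lines are therefore at least $2wR-2(w-1)R=2R$ apart.

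• *Axial moves.* Distinct lanes are at least $R$ apart. Two spacecraft in one lane keep their order. Let $g,g'\ge1$ be their gaps, measured in sites, before and after the move. It suffices to show that the gap at $\theta=-\frac12$, which is $(3g-g')/2$, is at least 1.

If the spacecraft share a block, they also share a destination sub-block, so $g'\le g$ and the claim follows. Otherwise their block numbers differ by some $\rho\ge2$. Then $g\ge(\rho-1)\ell+1$ and $g'\le(\rho+1)\ell-1$, so

$$(3g-g')/2\ge(\rho-2)\ell+2\ge2 .$$

• *Displacements.* Steps 2a and 2b displace a spacecraft by at most $2wR\min(\ell,M)$. Since $\nu^{L-1}<M$, we have $\min(\ell,M)\le2^{1-d}M$. The other nine moves take place within the ball of radius $2wRM$ about the origin. ■

**Proof of Theorem 1(b):** Let $n\ge200$, and put $L_0=\lfloor n/40\rfloor$, so that $L_0\ge n/48$. Run Procedure 1 with $\nu=\lceil M^{1/L_0}\rceil$. Then $L\le L_0$ and

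$$w\le3M^{1/(2L_0)}\le3N^{8/n}.$$

Fly each move of depth $d$ by Lemma 3 with $s_d=\lceil2^{-d/2}n/1000\rceil$, and follow it by one step at rest. The number of steps used is at most

$$3(10L+9)+\frac n{500}\Big(9+\frac{10}{1-2^{-1/2}}\Big)\le0.75n+27+0.09n\le n .$$

Spend any remaining steps at rest. During a step at rest, (3) holds with $c_{ij}=r_{ij}/\|r_{ij}\|$.

By Lemmas 3 and 4, every acceleration is at most

$$\frac{4wRM\,2^{-d}}{(s_d\Delta t)^2}\le4\cdot10^6\,wU_0\le CN^{8/n}U_0 .$$

Together with (2), this bounds $J_n(\pi)$. The motion is collision-free at all times by (19), so it is also feasible for Problem 1. Taking $n\ge\max(200,\log N)$ and enlarging $C$ gives $J_*(\pi)\le CU_0$. ■

**Remark 4** These planes also satisfy the condition in [1, Eq. (17)] that consecutive normals have positive inner product. A normal is constant during a move, and its inner product with the normal of an adjacent rest step is at least $R/\|r_{ij}\|>0$. ◇

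## V. Examples

The lower bounds assume separation between samples and a grid shared by all spacecraft. The following examples, on the lattice of Section II, show that neither assumption can be dropped.

### A. Example 1: Separation Only at the Samples

Take $n=3$ and write $b_j=a_{\pi(j)}$. For points $v_j$ to be chosen, apply the three controls

$$\frac{v_j-a_j}{\Delta t^2},\qquad\frac{a_j-2v_j+b_j}{\Delta t^2},\qquad\frac{v_j-b_j}{\Delta t^2}.$$

The motion is rest to rest, with sampled positions $a_j$, $(a_j+v_j)/2$, $(v_j+b_j)/2$, and $b_j$.

Choose the $v_j$ one at a time in the cube of side $5RM$ centered at the origin. To maintain separation at the two interior samples, each earlier choice excludes two balls of radius $2R$. The total excluded volume is less than $68NR^3$, while the cube has volume $125NR^3$. A valid choice is therefore always available.

Thus three steps achieve cost $O(U_0)$ for every $\pi$ when collisions between samples are ignored. The growth of $n$ with $N$ is caused by the requirement of safety between samples.

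### B. Example 2: A Separate Grid for Each Spacecraft

Dilate the lattice to spacing $4R$, carry out the five phases as follows, and contract it again. In each phase, spacecraft that must travel forward first shift sideways by $R$, and those that must travel backward shift by $-R$. They all then start along their lines at a common axial speed. Each returns linearly to zero offset over the last distance $R$ of its axial travel, and stops.

Spacecraft of different lines stay at least $2R$ apart. On one line, axial gaps are preserved during the sideways shift, and also between spacecraft moving in the same direction. For any other pair, the offsets have opposite signs or one is zero. Such a pair is at least $R$ apart transversely unless both are within axial distance $R$ of their destinations. In that case they are at least $2R$ apart axially.

Every permutation is thus realized without collision, with (4) holding for $\lambda=4$ and with at most 22 linear pieces per spacecraft. On a common grid, Theorem 2 requires $\Omega(\log N)$ pieces for almost every permutation at the same spread.

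## VI. Conclusions

We have determined how far better separating planes can improve the convex formulation of [1] on a dense lattice formation in deep space. For almost every assignment and $n\ge200$ samples, the best achievable cost ratio is $N^{\Theta(1/n)}$ up to constant factors. The lower bound holds for every $n$. It persists, with a smaller exponent, under exact collision avoidance with polynomial pieces of any fixed degree on a common grid.

The constants $1/24$ and $8$ in the exponent do not match, and we have not optimized them or the prefactors. We also have no matching construction when the degree $p$ grows with $N$. Finally, the proof counts assignments and does not exhibit one, so finding an explicit permutation that needs $\Omega(\log N)$ samples remains open.
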